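# The limits of inequalities with few position variables for the routing and spectrum allocation problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertero, Kerivin, Marenco, and Wagler found several families of facets for a relaxation of the DR-AOV formulation of the *routing and spectrum allocation (RSA) problem*, and asked for more. Each of their inequalities involves the spectrum positions of at most two demands. We determine how far such families can go by adding *all* valid inequalities with at most $k$ position variables. We consider $n$ demands of arbitrary volumes and a spectrum at least as large as their total volume, and we minimize a nonnegatively weighted sum of the channel ends. If the routing is fixed, the worst-case integrality gap is $\Theta(\sqrt{n/\log n})$ for every fixed $k$, and it is $\sqrt{n/k}$ up to a logarithmic factor for all $k\le n$. The lower bounds survive branching on the ordering variables with $2^{\sqrt n}$ leaves. If the routing is free and the inequalities are taken from the DR-AOV polytope itself, the gap is $\Theta(\min\{\sqrt n,n/k\})$. In both settings, a bounded gap requires inequalities with $\Omega(n)$ position variables.

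*Keywords:* routing and spectrum allocation; integer programming; valid inequalities; integrality gap

---

An instance of the *routing and spectrum allocation (RSA) problem* is made of (i) a digraph $G=(V,E)$, (ii) a set $D$ of demands, where each $i\in D$ has a source, a target reachable from it, and a positive integer volume $v(i)$, and (iii) a number $\bar s$ of slots, which we number from $0$. A solution gives each demand $i$ a path and a *channel* of $v(i)$ consecutive slots, so that demands whose paths share an arc receive disjoint channels.

The DR-AOV formulation [1] has a binary variable $y_{ie}$ for the use of the arc $e$ by the demand $i$, and an integer *position* $\ell_i$ for the first slot of its channel. A binary *ordering variable* $x_{ij}$ forces the channel of $i$ to lie below that of $j$. The last two kinds of variables are those of the orientation model for frequency assignment [2] and of disjunctive scheduling [3]. Bertero, Kerivin, Marenco, and Wagler [4] study the convex hull $RP(D,\bar s)$ of the integer points $(\ell,x)$, with $x$ binary, that satisfy

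$$\ell_i+v(i)\le \ell_j+\bar s\,(1-x_{ij})\qquad \forall i,j\in D,\ i\ne j,\tag{1}$$

$$x_{ij}+x_{ji}\le 1\qquad \forall i,j\in D,\ i\ne j,\tag{2}$$

$$0\le \ell_i\le \bar s-v(i)\qquad \forall i\in D.\tag{3}$$

(In [4] the coefficient in (1) is printed as $\bar s-v(i)$, which restricts the positions even when $x_{ij}=0$. Our lower bounds hold under both readings, since the solutions we construct for them have unit volumes and leave the last slot empty.)

They obtain four families of facets, namely three kinds of telescopic inequalities and the cycle inequalities, and they propose to look for further families. Their inequalities may contain many ordering variables, but never more than two positions. In this work we bound the strength of every family with few positions, whatever its coefficients and however hard its separation.

Let $P$ be the convex hull of a finite set of integer solutions. We define $P^k$ to be the set of points satisfying every valid inequality for $P$ in which at most $k$ positions have a nonzero coefficient. For $S\subseteq D$, an *$S$-witness* of a point is a random integer solution whose expectation agrees with the point on $\ell_i$ for $i\in S$, and on every variable that is not a position. We write $L$ and $X$ for the positions and ordering variables of a witness.

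**Lemma 1.** *A point belongs to $P^k$ if and only if it has an $S$-witness for every $S\subseteq D$ with $|S|\le k$.*

*Proof.* The valid inequalities with no position outside $S$ describe the projection of $P$ that drops those positions. This projection is the convex hull of the projected integer solutions. ∎

Since $RP(D,\bar s)$ ignores the paths, we first assume that the routing is given. Its *conflict graph* $H$ has vertex set $D$ and joins the demands that share an arc. The routing imposes

$$x_{ij}+x_{ji}=1\qquad\forall ij\in E(H),\tag{4}$$

and we call the integer points satisfying (1)–(4) *$H$-solutions*. By (2), the witnesses of a point satisfying (4) consist of $H$-solutions.

Every graph is a conflict graph. Indeed, take a chain with one stage for each edge $ij$, where a stage has one parallel arc per demand, and let $j$ use the arc of $i$ in that stage.

We call $\ell_i+v(i)$ the *end* of $i$. For nonzero weights $w\ge0$, the *cost* of a point is $\sum_i w_i(\ell_i+v(i))$, and its *width* is its largest end. Consider the least cost of an $H$-solution divided by the least cost of a point of $RP^k(D,\bar s)$ satisfying (4). We define $\Gamma(n,k)$ to be the supremum of this ratio over all $H$, $w$, and volumes, with $|D|\le n$ and $\bar s\ge v(D):=\sum_i v(i)$. All logarithms are natural.

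**Theorem 1.** *There are absolute constants $c,C>0$ such that, for $1\le k\le n$ and $q=n/k$,*

$$c\,\max\left\{\frac{\sqrt q}{\log (eq)},\ \frac1k\sqrt{\frac{n}{\log (en)}}\right\}\ \le\ \Gamma(n,k)\ \le\ C\sqrt{\frac{q}{\log (eq)}}.$$

*In particular, $\Gamma(n,k)=\Theta(\sqrt{n/\log n})$ for every fixed $k$. The lower bounds hold with unit volumes and weights. The same bounds hold for the width in place of the cost, if $C\log(ek)$ is added to the upper bound.*

For comparison, put $n\ge4$ unit demands on a single arc, with $\bar s\ge n$. Only the first coefficient of each telescopic sum is then nonzero, and the point with all coordinates equal to $1/2$ satisfies (1)–(4) and the four families of [4]. With unit weights it costs $3n/2$, while the optimum is $n(n+1)/2$. Hence these families leave a linear gap. Further families with at most two positions can lower it to order $\sqrt{n/\log n}$, and no further.

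The sets $P^k$ are sparse closures in the sense of Dey, Molinaro, and Wang [5], who bound such closures through the sparsity pattern of the constraint matrix. The closest combinatorial result is due to Alon and Ben-Eliezer [6]: the largest chromatic number of an $n$-vertex graph whose closed neighborhoods have bounded chromatic number is $\Theta(\sqrt{n/\log n})$. Theorem 1 must also deal with $k$ neighborhoods at a time, arbitrary fractional orderings, and arbitrary volumes. We know of no earlier bound on these closures for RSA or for the orientation model.

We start with the lower bounds. For $S\subseteq D$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$. We say that $H$ is *$(k,r)$-local* if $H[N(S)]$ is $r$-colorable whenever $|S|\le k$. This property passes to induced subgraphs.

**Lemma 2.** *Let $H$ be $(k,r)$-local, let all volumes be $1$, and let $\bar s\ge\chi(H)+2r+1$. Set $\ell_i=r$ for all $i$, and set $x_{ij}=1/2$ if $ij\in E(H)$ and $x_{ij}=0$ otherwise. Then $(\ell,x)\in RP^k(D,\bar s)$.*

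*Proof.* Let $|S|\le k$. If $S_0$ is a maximal stable set of $H[S]$, then $S\setminus S_0\subseteq N(S_0)$, so $H[S]$ is $(r+1)$-colorable. Define positions $\ell'$ by properly coloring

- $N(S)$ with the slots $0,\dots,r-1$,
- $S$ with the slots $r,\dots,2r$, and
- the remaining demands with the slots $r,\dots,r+\chi(H)-1$.

This is a proper coloring of $H$, since no edge joins the last two sets.

We now apply the reflection of [4, Theorem 2] separately to $S$ and to its complement. Let $\ell''_i=2r-\ell'_i$ for $i\in S$, and $\ell''_j=\bar s-2-\ell'_j$ for $j\notin S$. All these values lie in $[0,\bar s-2]$. The order of every edge inside $S$ or outside $S$ is reversed. The same holds for the edges between $S$ and $N(S)$, because $\ell''\le r$ on $S$ and $\ell''\ge\bar s-r-1>r$ on $N(S)$.

In both allocations, set the ordering variables according to the positions on the edges of $H$, and to $0$ elsewhere. Choosing each allocation with probability $1/2$ gives an $S$-witness. ∎

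The next construction is a first-moment argument in a random graph, in the spirit of [6].

**Lemma 3.** *If $q=n/k$ exceeds an absolute constant, there is a $(k,6)$-local graph $H$ with between $n/2$ and $n$ vertices, maximum degree at most $\sqrt q$, and stability number $\alpha(H)=O(n\log q/\sqrt q)$.*

*Proof.* Take a random graph on $n$ vertices with edge probability $p=d/n$, where $d=\sqrt q/8$. Call a set $Y$ of size $a$, with $1\le a\le k\sqrt q$, *bad* if it spans at least $3a$ edges and some set of $b=\min\{a,k\}$ vertices outside $Y$ contains a neighbor of every vertex of $Y$. The expected number $\mu_a$ of bad sets of size $a$ satisfies

$$\mu_a\le\binom nb\binom na(bp)^a\binom{\binom a2}{3a}p^{3a}\le\Big(\frac{en}{b}\Big)^{b}\Big(\frac{ebd}{a}\Big)^{a}\Big(\frac{ead}{6n}\Big)^{3a}.$$

If $a\le k$, then $\mu_a^{1/a}\le (e^5/216)\,d^4(a/n)^2\le d^4/q^2=8^{-4}$. If $a=\lambda k$ with $1\le\lambda\le\sqrt q$, then

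$$\mu_a^{1/a}\le\frac{e^4d^4}{216\,q^3}\,\lambda^2(eq)^{1/\lambda}.$$

The logarithm of $\lambda^2(eq)^{1/\lambda}$ is convex in $\log\lambda$, and for $q\ge16$ this expression is at most $eq$ at both endpoints. So again $\mu_a^{1/a}\le8^{-4}$. Thus a bad set exists with probability less than $1/4$.

By Markov's inequality, each vertex has degree above $8d=\sqrt q$ with probability at most $1/8$. Hence more than $n/2$ vertices do so with probability at most $1/4$.

Finally, for $a=\lceil2(n/d)\log d\rceil+1$ and $q$ large, a stable set of size $a$ exists with probability at most

$$\big((en/a)\,e^{-p(a-1)/2}\big)^a\le\big(e/(2\log d)\big)^a\le1/4.$$

Fix a graph avoiding these three events, and obtain $H$ by deleting the vertices of degree above $\sqrt q$. Let $|S|\le k$ and $\emptyset\ne Y\subseteq N(S)$ in $H$. Then $|Y|\le k\sqrt q$, and at most $\min\{|Y|,k\}$ vertices of $S$ provide a neighbor to every vertex of $Y$. We can pad them to exactly this number outside $Y$, since $k\sqrt q+k\le n$. As $Y$ is not bad, it spans fewer than $3|Y|$ edges. So $H[N(S)]$ is $5$-degenerate, and hence $6$-colorable. ∎

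*Proof of the lower bounds in Theorem 1.* Let $H$ be $(k,r)$-local with $m$ vertices, and take unit volumes and weights and $\bar s$ large enough. The point of Lemma 2 has cost $(r+1)m$ and width $r+1$. In an $H$-solution each slot holds at most $\alpha(H)$ demands, so the $j$-th smallest end is at least $j/\alpha(H)$. The cost is therefore at least $m^2/(2\alpha(H))$, and the width is at least $m/\alpha(H)$. Both gaps are at least

$$\frac{m}{2(r+1)\,\alpha(H)}.$$

Lemma 3 now gives the first bound. For the second, Kim [7] proved that for every sufficiently large $n$ there is a triangle-free graph on $n$ vertices with stability number at most $9\sqrt{n\log n}$. Its neighborhoods are stable, so it is $(k,k)$-local. Bounded values of $q$ and $n$ are covered by taking $c$ small, since the gap is at least $1$. ∎

For the upper bound we need large stable sets. A graph is *fractionally $r$-colorable* if some random stable set contains each vertex with probability at least $1/r$. Bounds like the following are known when whole neighborhoods are colorable [8, 9] or fractionally colorable [10]. A point of $RP^k(D,\bar s)$ only controls a part of each neighborhood, so we need a weaker hypothesis. The potential in the proof, and the use of its maximizer to control triangles, come from [11]. Moving weight onto a random stable set of a neighborhood is a known device, see [9, 10].

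**Lemma 4.** *Let $H$ have $m$ vertices and at most $dm$ edges, where $d\ge55$, and let $r\ge1$. Suppose that each vertex $i$ has a set $A_i\subseteq N(i)$ inducing a fractionally $r$-colorable graph, and that each triangle has a vertex $i$ with the other two in $A_i$. Then*

$$\alpha(H)\ge\frac{m\log d}{48\,d\log(er)}.$$

*Proof.* For a vertex set $W$, let $\Phi(W)$ be the maximum over $u\in\mathbb R_+^W$ of

$$f(u)=\sum_{i\in W}u_i(1-\log u_i)-\eta(W),\qquad\text{where }\ \eta(B)=\sum_{ij\in E(H[B])}u_iu_j.$$

Let $W\neq\emptyset$, take neighborhoods and the sets $A_i$ inside $W$, and fix a maximizer $u$. All $u_i$ are positive, because the derivative of the first term is infinite at $0$. Hence $-\log u_i=u(N(i))$, and in particular $u_i\le1$. Restricting $u$ to $W\setminus B$ and using these equations gives

$$\Phi(W)-\Phi(W\setminus B)\le u(B)+\eta(B)\qquad\forall B\subseteq W.\tag{5}$$

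By thinning, there is a random stable set $J\subseteq A_i$ that contains each vertex of $A_i$ with probability exactly $1/r$. Multiply $u$ by $r$ on $J$ and by $0$ on $A_i\setminus J$. The expected change in $f$ is $\eta(A_i)-u(A_i)\log r$, so $\eta(A_i)\le u(N(i))\log r$.

Give each triangle the product of the three values of $u$. The sum $\sum_i u_i\,\eta(N(i))$ counts each triangle three times, and $\sum_i u_i\,\eta(A_i)$ counts it at least once. Therefore

$$\sum_i u_i\,\eta(N(i))\le3\log r\sum_i u_i\,u(N(i)),$$

and some $i\in W$ has $\eta(N(i))\le3\,u(N(i))\log r$.

If $u_i<1/d$, delete $i$. By (5), $\Phi$ drops by at most $1/d$. Otherwise $u(N(i))\le\log d$, and we select $i$ and delete $\{i\}\cup N(i)$. Then $\Phi$ drops by at most

$$1+(2+3\log r)\log d\le3\log(er)\log d.$$

Start from $W=V(H)$ and repeat until $W$ is empty. The selected vertices form a stable set, so

$$\Phi(V(H))\le m/d+3\,\alpha(H)\log(er)\log d.$$

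On the other hand, the constant vector $u_i=\log d/(4d)$ has $-\log u_i\ge\frac12\log d$. Since $\log d\ge4$, it gives

$$\Phi(V(H))\ge m\,\frac{\log d}{4d}\Big(1+\frac{\log d}{4}\Big)\ge\frac md+\frac{m\log^2d}{16d}.$$

The two estimates yield the claim. ∎

We say that a set of demands *fits in $z$* if its demands can be given real intervals inside $[0,z]$, with lengths equal to their volumes, so that adjacent demands do not overlap. If two sets fit in $z_1$ and $z_2$, then their union fits in $z_1+z_2$.

Such intervals for all of $D$ yield an $H$-solution with no larger ends. To see this, scan the demands by increasing left endpoint and move each one down to the largest end of its earlier neighbors, or to $0$ if there is none. The new ends are integers not exceeding $v(D)\le\bar s$.

Let $|D|\le n$ and fix $(\ell,x)\in RP^k(D,\bar s)$ satisfying (4). Define

$$D_z=\{i\in D:\ell_i+v(i)\le z\},\qquad \varphi(q)=\sqrt{q/\log(eq)}.$$

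The next proof begins by removing large neighborhoods, as in Wigderson's coloring algorithm [12].

**Lemma 5.** *For every $z>0$, all but at most $k$ demands of $D_z$ fit in $O(z\,\varphi(n/k))$.*

*Proof.* Let $A_i=\{j\in N(i):x_{ji}\ge1/3\}$. For each integer $h\ge0$, let $U_h=\{j\in D_z:2^{-h-1}z<v(j)\le2^{-h}z\}$. These sets partition $D_z$. We first record three facts.

(a) *Each edge $ij$ has $j\in A_i$ or $i\in A_j$, and each triangle has a vertex $i$ with the other two in $A_i$.* The first claim follows from (4). For the second, in an $\emptyset$-witness some vertex of the triangle is the highest one with probability at least $1/3$.

(b) *If $S\subseteq D_z$ and $|S|\le k$, there is a random set $Z$ that fits in $6z$ and contains each $j\in\bigcup_{i\in S}A_i$ with probability at least $1/6$.* Take an $S$-witness and let $Z=\{j:L_j+v(j)\le6z\}$. For $i\in S$, Markov's inequality gives $\Pr[i\notin Z]\le1/6$. For $j\in A_i$, the events $X_{ji}=1$ and $i\in Z$ hold together with probability at least $1/3-1/6$, and they imply $j\in Z$.

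(c) *For $i\in D_z$, the graph $H[A_i\cap U_h]$ is fractionally $72\cdot2^h$-colorable.* Apply (b) with $S=\{i\}$, and give $j\in Z\cap U_h$ the color $\lfloor2^{h+1}L_j/z\rfloor$. There are $12\cdot2^h$ colors. Demands of the same color have overlapping channels, so they are not adjacent. Choose one color class uniformly at random.

Now let $W\subseteq D_z$ with $m=|W|>k$, and put $p=m/k$. We claim that at least $m/6$ demands of $W$ fit in $O(z\varphi(p))$. Let $d=55\sqrt{p\log(ep)}$. Then $\varphi(p)\ge1$, $p/d\le\varphi(p)$, and $d/\log d\le110\,\varphi(p)$.

Start with $W_0=W$ and $T=\emptyset$. While some $i\in W$ has $|A_i\cap W_0|>d$, add $i$ to $T$ and remove $A_i$ from $W_0$. At the end $|T|\le m/d$, so $T$ splits into at most $\lceil p/d\rceil$ sets of size at most $k$. Apply (b) to each of them and take the union of the resulting sets. In some outcome this union contains at least a sixth of $W\setminus W_0$, and it fits in $6z\lceil p/d\rceil=O(z\varphi(p))$.

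By (a), every $B\subseteq W_0$ spans at most $d|B|$ edges. By (a), (c), and Lemma 4, every $B\subseteq W_0\cap U_h$ contains a stable set of size at least $\beta_h|B|$, where

$$\beta_h=\frac{\log d}{48\,d\,(h+6)}.$$

Removing $\lceil1/\beta_h\rceil$ such sets in succession covers at least half of $W_0\cap U_h$, and each of them fits in $2^{-h}z$. So at least half of $W_0$ fits in

$$\sum_{h\ge0}\lceil1/\beta_h\rceil\,2^{-h}z=O(zd/\log d)=O(z\varphi(p)).$$

This proves the claim.

Apply the claim repeatedly, starting with $W=D_z$, until at most $k$ demands remain. For $1\le p\le q$ we have $\log(eq)/\log(ep)\le1+\log(q/p)\le2\sqrt{q/p}$, and hence $\varphi(p)\le\sqrt2\,(p/q)^{1/4}\varphi(q)$. Take $q=n/k$. Since $p$ shrinks by a factor of at least $6/5$ in each round, the widths used are dominated by a geometric series of sum $O(z\varphi(q))$. ∎

The last ingredient is the usual doubling argument for weighted completion times [13].

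**Lemma 6.** *Suppose that for every $z>0$ there is a random set that fits in $\rho z$ and contains each demand of $D_z$ with probability at least $3/4$. Then some $H$-solution costs at most $6\rho$ times as much as $(\ell,x)$.*

*Proof.* Draw these sets independently for $z=1,2,4,\dots$, and place them in consecutive blocks of lengths $\rho,2\rho,4\rho,\dots$. Each demand keeps its interval in the first block that contains it, which exists almost surely.

Let $h$ be least with $i\in D_{2^h}$. For $j\ge0$, the demand $i$ is absent from all blocks before the one with $z=2^{h+j}$ with probability at most $4^{-j}$. Its expected end is thus at most

$$\rho2^h+\sum_{j\ge0}4^{-j}\rho\,2^{h+j}=3\rho2^h\le6\rho(\ell_i+v(i)).$$

Some outcome costs no more than the expectation. ∎

*Proof of the upper bounds in Theorem 1.* Let $S\subseteq D_z$ be the set of at most $k$ demands left over by Lemma 5. In an $S$-witness, the set $\{i:L_i+v(i)\le4z\}$ fits in $4z$ and contains each $i\in S$ with probability at least $3/4$. Hence Lemma 6 applies with $\rho=O(\varphi(n/k))$.

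For the width, let $z$ be the width of $(\ell,x)$, so that $D_z=D$. Some outcome of the random set above contains three quarters of any given subset of $S$. So $O(\log(ek))$ outcomes cover $S$, and $D$ fits in $O(z\varphi(n/k)+z\log(ek))$. ∎

We next show that a substantial amount of branching does not help. Consider a binary tree in which each internal node branches on an ordering variable. For a node $\nu$, let $P_\nu$ be the convex hull of the $H$-solutions that obey the fixings leading to $\nu$. We define the *bound* of $\nu$ to be the least cost over $P_\nu^k$, so that locally valid inequalities are allowed too.

**Theorem 2.** *Let $H$ be a $(k,r)$-local graph with at most $n$ vertices, with unit volumes and weights. Let $\sigma=\chi(H)+2r+1$, $b\ge0$, and $\bar s>\sigma+2b$. Every tree with at most $2^b$ leaves has a leaf whose bound is at most $(r+1)n+2b(\sigma+2b)$. Consequently, the lower bounds on the cost gap in Theorem 1 remain true, with a smaller constant $c$, after any such branching with at most $2^{\sqrt n}$ leaves.*

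*Proof.* Walk down from the root. If both children contain $H$-solutions, go to one with no more leaves below it than its sibling, and call this fixing *free*. Otherwise, go to the child that contains all the solutions of its parent. We reach a leaf $\nu$ after at most $b$ free fixings. Its solutions are exactly the $H$-solutions obeying the free fixings, and there is at least one.

Let $R$ be the set of at most $2b$ demands in the free fixings, and take a solution at $\nu$. Keep its ordering variables inside $R$, and move the demands of $R$ to the slots $\sigma,\sigma+1,\dots$ in nondecreasing order of their positions. For $i\notin R$ and $j\in R$, set $x_{ji}=0$, and set $x_{ij}=1$ exactly when $ij\in E(H)$. On $H-R$, use the point of Lemma 2 with $\sigma$ slots.

Each witness for $H-R$, together with the fixed part just described, consists of solutions at $\nu$. By Lemma 1 the resulting point lies in $P_\nu^k$, and its cost is at most $(r+1)n+2b(\sigma+2b)$.

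The graphs of Lemma 3 have $\chi(H)\le\sqrt n+1$. Triangle-free graphs have $\chi(H)\le2\sqrt n+1$, as one sees by removing neighborhoods of size above $\sqrt n$ and coloring the rest greedily. For $b=\sqrt n$, the leaf therefore has bound $O((r+1)n)$ in both constructions. ∎

Finally, we let the routing be free. The *DR-AOV polytope* $P$ is the convex hull of the integer points $(y,\ell,x)$ in which $y$ selects a path for each demand, (1)–(3) hold, and

$$x_{ij}+x_{ji}\ge y_{ie}+y_{je}-1\qquad\forall i,j\in D,\ i\ne j,\ \forall e\in E.$$

The inequalities defining $P^k$ may now contain any number of routing and ordering variables. We define $\Gamma^*(n,k)$ to be the supremum of the ratio between the least costs over $P$ and over $P^k$. It is taken over all networks, volumes, and weights, with $|D|\le n$ and $\bar s\ge v(D)$.

**Theorem 3.** *For all $1\le k\le n$, we have $\Gamma^*(n,k)=\Theta(\min\{\sqrt n,\ n/k\})$, with absolute constants. The lower bound holds for unit volumes and weights on a network of parallel arcs.*

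*Proof.* Let $m=\max\{k,\lceil\sqrt n\rceil,4\}$. Take $n$ unit demands that must each use one of $m$ parallel arcs, and let $\bar s\ge\max\{n,2m+3\}$. Each slot holds at most $m$ demands, so the optimum is at least $n^2/(2m)$. We show that the point with $y_{ie}=x_{ij}=1/m$ and $\ell_i=5/2$ lies in $P^k$. This gives a gap of at least $n/(7m)$, as required.

Given $|S|\le k$, split $D\setminus S$ into $m$ possibly empty groups of size at most $m$. Order these groups uniformly at random, and insert $S$ as an extra group in second place. The groups receive the pairs of slots $\{0,1\},\{2,3\},\dots$ in this order, and each demand chooses one slot of its pair uniformly at random. Each group is mapped to the arcs by a uniformly random injection. All these choices are independent.

The result is an RSA solution in which each demand uses each arc with probability $1/m$, and $\mathbb E L_i=5/2$ for $i\in S$. For $i\ne j$, the probability of $L_i<L_j$ is one of $1/4$, $1/2$, $1/m$, and $1-1/m$, so it is at least $1/m$. The probability that $i$ and $j$ share an arc is at most $1/m$.

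Set $X_{ij}=1$ when $L_i<L_j$ and the two demands share an arc. Among the other outcomes with $L_i<L_j$, set $X_{ij}=1$ with the probability needed to reach $\mathbb E X_{ij}=1/m$. Set $X_{ij}=0$ otherwise. This is an $S$-witness.

For the upper bound, fix a point of $P^k$, and let a set fit in $z$ if it does so for some choice of paths. Demands in different blocks never conflict, so the proof of Lemma 6 still applies. Splitting $D_z$ into $\lceil n/k\rceil$ sets of size at most $k$, and truncating their witnesses at $4z$, gives its hypothesis with $\rho=4\lceil n/k\rceil$. It remains to obtain $\rho=4\sqrt n$.

We claim that every $W\subseteq D_z$ of size $a\ge1$ has a nonempty subset $Q$ that fits in $2z|Q|/\sqrt a$. Let

$$\delta=\max_{i\in W}\sum_{j\in W\setminus\{i\}}x_{ji}.$$

Suppose first that $\delta\ge\sqrt a/2$. Take an $\{i\}$-witness for a maximizing $i$, and let $Q=\{j\in W\setminus\{i\}:X_{ji}=1\}$. Since $\mathbb E|Q|=\delta$ and $\mathbb E[L_i+v(i)]\le z$, some outcome has $|Q|\ge(\delta/z)(L_i+v(i))>0$. This set $Q$ lies below $i$, so it fits in $L_i\le z|Q|/\delta\le2z|Q|/\sqrt a$.

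Suppose now that $\delta<\sqrt a/2$. In some outcome of an $\emptyset$-witness, at most $a\delta$ pairs of $W$ share an arc. By Turán's theorem, some $Q\subseteq W$ with $|Q|\ge a/(2\delta+1)\ge\sqrt a/2$ has pairwise arc-disjoint paths. It fits in $z\le2z|Q|/\sqrt a$, and the claim follows.

Removing such sets one after another shows that $D_z$ fits in $2z\sum_{a=1}^n a^{-1/2}\le4z\sqrt n$. ∎

Thus, with free routing, passing from one position variable to $\sqrt n$ of them improves the worst-case gap by at most a constant factor.

Several questions remain open. For unbounded $k$, the bounds of Theorem 1 may differ by a factor of order $\sqrt{\log(n/k)}$, and we do not know which one is right. Our results concern the cost and the width, and not objectives such as the total length of the paths. They also need spare slots, although for the graphs of Lemma 3 the lower bound of Theorem 1 only needs $\bar s\ge\chi(H)+13$. Lastly, our upper bounds do not come with separation algorithms. On the practical side, the results suggest looking for efficiently separable families that tie together the positions of many demands.

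**References**

[1] F. Bertero, M. Bianchetti, J. Marenco, Integer programming models for the routing and spectrum allocation problem, TOP 26 (2018) 465–488.

[2] R. Borndörfer, A. Eisenblätter, M. Grötschel, A. Martin, The orientation model for frequency assignment problems, Technical Report TR 98-01, Konrad-Zuse-Zentrum Berlin, 1998.

[3] E. Balas, On the facial structure of scheduling polyhedra, Mathematical Programming Study 24 (1985) 179–218.

[4] F. Bertero, H. Kerivin, J. Marenco, A. Wagler, A polyhedral study of a relaxation of the routing and spectrum allocation problem (Brief Announcement), Procedia Computer Science 223 (2023) 391–393.

[5] S. S. Dey, M. Molinaro, Q. Wang, Analysis of sparse cutting planes for sparse MILPs with applications to stochastic MILPs, Mathematics of Operations Research 43 (1) (2018) 304–332.

[6] N. Alon, O. Ben-Eliezer, Local and global colorability of graphs, Discrete Mathematics 339 (2) (2016) 428–442.

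[7] J. H. Kim, The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$, Random Structures & Algorithms 7 (3) (1995) 173–207.

[8] N. Alon, Independence numbers of locally sparse graphs and a Ramsey type problem, Random Structures & Algorithms 9 (3) (1996) 271–278.

[9] A. Dhawan, Fractional coloring via entropy, arXiv:2603.17730, 2026.

[10] E. Davies, Random independent sets and local sparsity, arXiv:2609.04654, 2026.

[11] OpenAI, A logarithmic independence bound for clique-free graphs, preprint, github.com/openai/math, 2026.

[12] A. Wigderson, Improving the performance guarantee for approximate graph coloring, Journal of the ACM 30 (4) (1983) 729–735.

[13] L. A. Hall, A. S. Schulz, D. B. Shmoys, J. Wein, Scheduling to minimize average completion time: off-line and on-line approximation algorithms, Mathematics of Operations Research 22 (3) (1997) 513–544.
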